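# Equality-free monodic temporal logic on finite words: a short reduction to first-order satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sentence of first-order linear temporal logic (FOLTL) is *monodic* if each of its temporal subformulas has at most one free variable. A classic theorem reduces the satisfiability of such sentences to finitely many first-order queries, and so yields decidability whenever these queries are decidable. We give a short, self-contained proof for finite words. It assumes non-rigid predicates, rigid constants, no other function symbols, and no equality in the sentence or the background theory. We translate the sentence into a first-order automaton, find a model of each transition separately, and join these models by one fibre product. The proof needs no quasimodels and no cardinality argument, and it applies unchanged to finite domains. We also show that the language equivalence between monadic and finite-control automata stated by Geatti, Gianola, and Gigante is false, and we prove a corrected version under the same assumptions.

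## 1 Introduction

First-order linear temporal logic (FOLTL) describes how a first-order structure changes over time, which makes it a natural language for specifying infinite-state systems. Its satisfiability problem is undecidable. The main positive result is due to Hodkinson, Wolter, and Zakharyaschev (2000): for equality-free *monodic* sentences, temporal satisfiability is decidable provided that certain associated first-order questions are (see also Gabbay et al. 2003). The standard proofs pass through an intermediate semantics of *quasimodels*.

Geatti, Gianola, and Gigante (2024), henceforth GGG, proposed a more direct route for finite words. They introduce *first-order automata* and show that these capture FOLTL (their Theorem 6). They then state that every equality-free *monadic* automaton is equivalent to a *finite-control* one (their Theorem 10), and derive the decidability theorem from this (their Proposition 4). However, the middle statement is false, and the construction given for it does not preserve emptiness.

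This paper completes that route with a different and shorter argument. We contribute the following:

1. a proof that first-order automata capture FOLTL over any signature and theory, obtained by solving one Boolean recurrence per temporal subformula (Theorem 1);
2. a reduction of monadic automata to finite-control ones, valid up to auxiliary predicates and duplication of elements, whose only construction is a fibre product (Theorem 2);
3. the decidability theorem for monodic sentences on finite words, under the original hypothesis that the associated first-order queries are decidable, for arbitrary and for finite domains (Theorem 3);
4. counterexamples showing that the qualifications in Items 2 and 3 are needed (Propositions 1 and 2).

Items 2 and 3 assume a relational signature with non-rigid predicates and rigid constants, and they exclude equality, including from the background theory. For the empty theory, this is the setting of the classic result. GGG's Proposition 4 does not spell out all of these conditions, and it is false without them.

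Sections 2 and 3 fix the notation, Section 4 encodes sentences as automata, and Section 5 gives the decidability results. Section 6 compares the argument with earlier ones. Appendix A contains the whole proof, and Appendix B contains the counterexamples, on which the proof does not depend.

## 2 Preliminaries

Signatures are finite and may have several sorts. Domains are non-empty and at most countable, and maps between domains preserve sorts. A *proposition* is a predicate of arity zero. A signature is *relational* if its only function symbols are constants. A *theory* $\mathcal T$ is any set of first-order sentences, and a sentence is *$\mathcal T$-satisfiable* if it holds in some model of $\mathcal T$. The sentence may use symbols that $\mathcal T$ does not mention.

**Definition 1 (Cover).** Let $N$ and $M$ be structures of the same relational signature. A *cover* $f\colon N\to M$ is a surjection such that $f(c^N)=c^M$ for every constant $c$, and
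$$N\models P(\bar a)\iff M\models P(f(\bar a))$$
for every predicate $P$, propositions included, and every tuple $\bar a$. We then say that $N$ *covers* $M$.

In other words, $N$ arises from $M$ by duplicating elements. The only model theory we need is the following well-known fact.

**Lemma 1.** *If $N$ covers $M$, then $N$ and $M$ satisfy the same equality-free sentences.*

## 3 Words, Temporal Logic, and Automata

**Words.** Each symbol of a signature $\Sigma$ is declared *rigid* or *non-rigid*. A *$\mathcal T$-word* is a finite sequence $\bar\sigma=\langle\sigma_0,\dots,\sigma_{n-1}\rangle$ of $\Sigma$-structures that satisfy $\mathcal T$, share one domain, and agree on the rigid symbols. The $\sigma_i$ are its *letters*.

**Temporal logic.** FOLTL extends first-order logic, including $\bot$, with the strict operators *until* and *since*. Under a fixed assignment to the variables:

- $\alpha\,\mathsf U\,\beta$ holds at $i$ iff there is $k$ with $i<k<n$ such that $\beta$ holds at $k$ and $\alpha$ holds at all $j$ with $i<j<k$;
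- $\alpha\,\mathsf S\,\beta$ holds at $i$ iff there is $k$ with $0\le k<i$ such that $\beta$ holds at $k$ and $\alpha$ holds at all $j$ with $k<j<i$.

Atoms are evaluated in $\sigma_i$, and connectives and quantifiers have their usual meaning. The four operators of GGG are abbreviations. Tomorrow is $\mathsf X\alpha=\bot\,\mathsf U\,\alpha$, non-strict until is $\beta\lor(\alpha\land(\alpha\,\mathsf U\,\beta))$, and their past counterparts are obtained from $\mathsf S$ in the same way.

The language $\mathcal L_{\mathcal T}(\phi)$ of a sentence $\phi$ consists of the non-empty $\mathcal T$-words in which $\phi$ holds at position $0$. We call $\phi$ *$\mathcal T$-satisfiable* if this language is non-empty.

A subformula is *future* if its main operator is $\mathsf U$, *past* if it is $\mathsf S$, and *temporal* in either case. A sentence is *monodic* if every temporal subformula has at most one free variable. Expanding the abbreviations above preserves this property.

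**Automata.** The next definition is that of GGG, restricted to the state signatures we need.

**Definition 2 (First-order automaton).** An *automaton* is a tuple $\mathcal A=\langle\Sigma,\Gamma,\phi_0,\phi_T,\phi_F\rangle$. The *state signature* $\Gamma$ consists of the sorts of $\Sigma$ and of new non-rigid predicates, and $\Gamma'$ is a copy of $\Gamma$ with primed predicates. The conditions $\phi_0$ and $\phi_F$ are first-order $\Gamma$-sentences, and $\phi_T$ is a first-order $(\Gamma\cup\Sigma\cup\Gamma')$-sentence.

An *accepting run* on a word of length $n\ge0$ is a sequence of $\Gamma$-structures $\rho_0,\dots,\rho_n$, called *states*, on the domain of the word (on any domain if $n=0$), such that
$$\rho_0\models\phi_0,\qquad \rho_i\oplus\sigma_i\oplus\rho_{i+1}'\models\phi_T\quad(0\le i<n),\qquad \rho_n\models\phi_F .$$
The structure in the middle, called *step $i$*, takes $\Gamma$ from $\rho_i$, $\Sigma$ from $\sigma_i$, and $\Gamma'$ from $\rho_{i+1}$. The language $\mathcal L_{\mathcal T}(\mathcal A)$ consists of the $\mathcal T$-words that have an accepting run.

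An automaton is *monadic* if the predicates of $\Gamma$ have arity at most one, and *finite-control* if they are all propositions. GGG also allow rigid state predicates. These are simulated by adding $\forall\bar x\,(P(\bar x)\leftrightarrow P'(\bar x))$ to $\phi_T$.

## 4 From Sentences to Automata

Fix a FOLTL sentence $\phi$. For each temporal subformula $\theta$, with free variables $\bar x$ listed in order of first occurrence, take a new predicate $P_\theta(\bar x)$. Subformulas that differ only in the names of their variables share a predicate.

**Definition 3 (Flattening).** The *flattening* $\widehat\psi$ of a subformula $\psi$ is the first-order formula obtained by replacing each outermost temporal subformula $\theta$ of $\psi$ by $P'_\theta(\bar x)$ if $\theta$ is future, and by $P_\theta(\bar x)$ if $\theta$ is past.

The idea is that a step finds information about the future in its target state, and information about the past in its source state.

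**Encoding 1 (Automaton of a sentence).** The state predicates of $\mathcal A(\phi)$ are the $P_\theta$ and one more proposition $q$. The sentence $\phi_T$ is the conjunction of $q\leftrightarrow\widehat\phi$ and of
$$\forall\bar x\,\bigl(P_\theta(\bar x)\leftrightarrow\widehat\beta\lor(\widehat\alpha\land P'_\theta(\bar x))\bigr)\qquad\text{for each }\theta=\alpha\,\mathsf U\,\beta,\tag{1}$$
$$\forall\bar x\,\bigl(P'_\theta(\bar x)\leftrightarrow\widehat\beta\lor(\widehat\alpha\land P_\theta(\bar x))\bigr)\qquad\text{for each }\theta=\alpha\,\mathsf S\,\beta.\tag{2}$$
The initial and final conditions are
$$\phi_0:=q\land\bigwedge_{\theta\text{ past}}\forall\bar x\,\neg P_\theta(\bar x),\qquad \phi_F:=\neg q\land\bigwedge_{\theta\text{ future}}\forall\bar x\,\neg P_\theta(\bar x).$$

**Theorem 1.** *For every signature $\Sigma$, every $\Sigma$-theory $\mathcal T$, and every FOLTL $\Sigma$-sentence $\phi$, we have $\mathcal L_{\mathcal T}(\mathcal A(\phi))=\mathcal L_{\mathcal T}(\phi)$.*

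The encoding introduces no equality, and $\mathcal A(\phi)$ is monadic when $\phi$ is monodic.

## 5 Decidability

The positive results of this section use the following assumption.

> **(H)** The signature $\Sigma$ is relational, its predicates are non-rigid, its constants are rigid, and the $\Sigma$-theory $\mathcal T$ is equality-free.

**Monadic automata.** Let $\mathcal A$ be a monadic automaton whose three sentences are equality-free. We let each state interpret the constants of $\Sigma$ as the word does, and arbitrarily if the word is empty.

**Definition 4 (Abstract state).** The *type* of an element of a state $\rho$ consists of its sort and the set of unary predicates of $\Gamma$ that hold of it. The *abstraction* $[\rho]$ is the structure whose elements are the types realised in $\rho$. In $[\rho]$, a unary predicate holds of the types that contain it, a constant $c$ denotes the type of $c^\rho$, and propositions have the same value as in $\rho$. Structures of the form $[\rho]$ are *abstract states*.

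Abstract states are finite structures, there are finitely many of them, and they can be listed. Call an abstract state $s$ *initial* if $s\models\phi_0$ and *final* if $s\models\phi_F$. The map sending each element to its type is a cover $\rho\to[\rho]$. So, by Lemma 1,
$$\rho\models\phi_0\iff[\rho]\text{ is initial},\qquad \rho\models\phi_F\iff[\rho]\text{ is final}.\tag{3}$$

For a type $\tau$, let $\tau(x)$ be the conjunction of literals that describes it. For an abstract state $s$, let $\gamma_s$ be the conjunction of:

- $\exists x\,\tau(x)$ for the types $\tau$ in $s$, and $\neg\exists x\,\tau(x)$ for the other types;
- $\tau(c)$ for each constant $c$, where $\tau=c^s$;
- the propositional literals true in $s$.

Then $\rho\models\gamma_s$ iff $[\rho]=s$. Writing $\gamma'_t$ for $\gamma_t$ with its predicates primed, put
$$\delta_{s,t}:=\gamma_s\land\phi_T\land\gamma'_t .$$

The next lemma is the core of the proof. It says that models of consecutive transitions can be chosen independently, on unrelated domains.

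**Lemma 2 (Gluing).** *Assume (H). Let $s_0,\dots,s_n$ be abstract states, with $n\ge1$, and for each $i<n$ let $M_i$ be a model of $\mathcal T$ and $\delta_{s_i,s_{i+1}}$. Then there are a $\mathcal T$-word $\langle\sigma_0,\dots,\sigma_{n-1}\rangle$ and states $\rho_0,\dots,\rho_n$ on its domain such that $[\rho_i]=s_i$ for all $i\le n$, and $\rho_i\oplus\sigma_i\oplus\rho'_{i+1}$ covers $M_i$ for all $i<n$. If all the $M_i$ are finite, so is the domain.*

**Encoding 2 (Finite-control abstraction).** The automaton $\mathcal A^*$ reads $(\Gamma\cup\Sigma\cup\Gamma')$-structures as letters. Its control states are the abstract states, with initial and final ones as above. It can move from $s$ to $t$ on a letter $M$ iff $M\models\delta_{s,t}$.

Using one new proposition for each abstract state makes $\mathcal A^*$ a finite-control automaton in the sense of Section 3.

**Theorem 2.** *Assume (H), and let $\mathcal A$ be an equality-free monadic automaton.*

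1. *Every word of $\mathcal L_{\mathcal T}(\mathcal A)$ is the $\Sigma$-reduct of a word of $\mathcal L_{\mathcal T}(\mathcal A^*)$.*
2. *The $\Sigma$-reduct of every word of $\mathcal L_{\mathcal T}(\mathcal A^*)$ is covered, letter by letter, by a word of $\mathcal L_{\mathcal T}(\mathcal A)$.*
3. *Let $G$ be the graph on abstract states with an edge $s\to t$ whenever $\delta_{s,t}$ is $\mathcal T$-satisfiable. Then $\mathcal L_{\mathcal T}(\mathcal A)\neq\emptyset$ iff $G$ has a path, possibly of length zero, from an initial to a final vertex. The same holds with words and models both restricted to finite domains.*

**Monodic sentences.** It remains to say which first-order questions the edges of $G$ pose.

**Definition 5 (Query).** Let $\phi$ be monodic. A *test* is a Boolean combination $b(x)$ of flattenings of subformulas of $\phi$ that have at most one free variable, renamed to $x$. A *query* for $\phi$ is a conjunction of closed tests and of sentences of the forms $\exists x\,b(x)$, $\neg\exists x\,b(x)$, and $b(c)$, where $b$ is a test and $c$ is a constant.

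**Theorem 3 (Decidability of monodic FOLTL).** *Assume (H), and let $\mathcal C$ be a class of equality-free monodic $\Sigma$-sentences. Suppose that there is an algorithm which, given $\phi\in\mathcal C$ and a query for $\phi$, decides whether the query is $\mathcal T$-satisfiable. Then $\mathcal T$-satisfiability of sentences of $\mathcal C$ on finite words is decidable. The same holds with both satisfiability problems restricted to finite domains.*

For one sort and $\mathcal T=\emptyset$, this hypothesis is equivalent to that of Hodkinson, Wolter, and Zakharyaschev, who ask to decide the *realisability of state candidates*. A state candidate amounts to a complete query. It specifies, for each complete conjunction of flattenings and their negations, whether that conjunction is realised and of which constants it holds. Every query is equivalent to a computable finite disjunction of complete ones.

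GGG's Proposition 4, under (H), is the case where $\mathcal C$ consists of the sentences whose queries lie in a first-order class $\mathcal F$ with decidable $\mathcal T$-satisfiability. For example, with one sort and $\mathcal T=\emptyset$, one can take $\mathcal F$ to be the monadic or the two-variable fragment, both of which are decidable (Börger, Grädel, and Gurevich 1997).

**Limits of the statements.** Theorem 10 of GGG asserts that some finite-control automaton has exactly the language of $\mathcal A$. Theorem 2 differs in allowing covers and auxiliary letter predicates, and neither allowance can be removed.

**Proposition 1.** *Let $\mathcal T=\emptyset$. The following hold for suitable signatures satisfying (H).*

1. *The language of some equality-free monadic automaton is not the language of any finite-control automaton, nor the set of reducts of such a language over additional non-rigid symbols.*
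2. *For some equality-free monadic automaton $\mathcal A$, no finite-control automaton over $\Sigma$ itself can replace $\mathcal A^*$ in Items 1 and 2 of Theorem 2.*

Likewise, the conditions that Theorem 3 makes explicit cannot be left out of GGG's Proposition 4.

**Proposition 2.** *Theorem 3 becomes false under each of the following changes:*

1. *$\mathcal T$ may use equality;*
2. *$\Sigma$ may contain a rigid binary predicate;*
3. *instead of the queries, $\mathcal T$-satisfiability is assumed decidable only for equality-free first-order $\Sigma$-sentences.*

## 6 Discussion, Related Work, and Future Directions

The decidability theorem is due to Hodkinson, Wolter, and Zakharyaschev (2000), who also treat finite domains and infinite flows of time. Besides an argument based on monadic second-order logic, they give an explicit combinatorial one. This quasimodel argument, which Artale, Mazzullo, and Ozaki (2022) also use for finite traces, is the simplest complete proof known to us. It proceeds as follows:

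1. define types, state candidates, runs of types, and quasimodels;
2. duplicate elements until all realised types have the same infinite cardinality;
3. take copies of runs as the domain, and match them bijectively with the elements of a structure at each instant;
4. prove a truth lemma for the resulting model;
5. splice quasimodels and their runs to bound the search.

Our proof keeps the types, and Theorem 1 does the work of the truth lemma. Runs of types, quasimodels, the cardinality argument, the bijections, and the splicing all disappear. The reason is that Lemma 1 needs only surjections, and the projections of a fibre product are already surjective. Since a fibre product of finitely many finite sets is finite, finite domains need no separate argument. The tuples of the product play the role of the runs of a quasimodel, but they consist of actual elements, so the predicates can be read off from them directly.

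Several ingredients are borrowed. The automaton model, the plan of passing through finite control, and the outline of Encoding 1 come from GGG. Using strict operators lets us omit their normal forms, closure, and weak surrogates. Naming temporal subformulas and unfolding them by one step is standard (Kesten, Pnueli, and Raviv 1998; Degtyarev, Fisher, and Konev 2003). Abstract states are a form of state candidates. They are essentially the *colour schemes* of Degtyarev, Fisher, and Konev, who also arrange them in a finite graph. Fibre products are a familiar means of amalgamation, for instance as the *zigzag products* of Marx (1995). Our contribution is to use one as the entire model construction. The counter simulation in Proposition 2 follows known undecidability proofs (Degtyarev, Fisher, and Lisitsa 2002; Hampson and Kurucz 2015).

We claim no new complexity bound, and, like GGG, we treat only finite words. On infinite words, each element must also fulfil its own eventualities, which an arbitrary sequence in the fibre product need not do. Finding an equally short treatment of that case is a natural next step.

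## A Proofs

**Proof of Lemma 1.** Let $f\colon N\to M$ be a cover. By induction on an equality-free formula $\psi$, we have $N\models\psi(\bar a)$ iff $M\models\psi(f(\bar a))$. The atomic case is Definition 1, the Boolean cases are immediate, and the quantifier case holds because $f$ is onto. ∎

**Proof of Theorem 1.** Neither language contains the empty word, since $\phi_0\land\phi_F$ is contradictory. Fix a $\mathcal T$-word of length $n\ge1$, and regard the conditions on an accepting run as equations for the state predicates.

The equations for $P_\theta$ are its conjunct (1) or (2) and its conjunct in $\phi_F$ or $\phi_0$. Apart from $P_\theta$, the only state predicates they mention are those of proper subformulas of $\theta$. We show by induction on the size of $\theta$ that these equations have exactly one solution, and that in this solution $\widehat\theta$ holds in step $i$ iff $\theta$ holds at position $i$.

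Let $\alpha$ and $\beta$ be the arguments of $\theta$, and fix values for $\bar x$. Flattening leaves atoms unchanged and commutes with connectives and quantifiers. So, by the induction hypothesis, the truth values $a_i,b_i$ of $\widehat\alpha,\widehat\beta$ in step $i$ are those of $\alpha,\beta$ at position $i$. Let $p_i$ be the value of $P_\theta(\bar x)$ in $\rho_i$.

- If $\theta=\alpha\,\mathsf U\,\beta$, the equations are $p_n=\bot$ and $p_i=b_i\lor(a_i\land p_{i+1})$. Their unique solution makes $p_i$ true iff some $k$ with $i\le k<n$ satisfies $b_k$ and $a_i,\dots,a_{k-1}$. The value of $\widehat\theta$ in step $i$ is $p_{i+1}$, which is therefore the value of $\theta$ at $i$.
- If $\theta=\alpha\,\mathsf S\,\beta$, the equations are $p_0=\bot$ and $p_{i+1}=b_i\lor(a_i\land p_i)$. Their unique solution makes $p_i$ true iff some $k<i$ satisfies $b_k$ and $a_{k+1},\dots,a_{i-1}$. The value of $\widehat\theta$ in step $i$ is $p_i$, which is therefore the value of $\theta$ at $i$.

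This completes the induction. The remaining conditions say that $q$ is false in $\rho_n$, that for $i<n$ its value in $\rho_i$ is that of $\phi$ at $i$, and that it is true in $\rho_0$. They can be met iff $\phi$ holds at $0$. ∎

**Proof of Lemma 2.** For $a\in M_i$, let $\ell_i(a)$ be the type of $a$ over $\Gamma$, and let $r_i(a)$ be its type over $\Gamma'$ with the primes erased. For $i<n-1$, we have $M_i\models\gamma'_{s_{i+1}}$ and $M_{i+1}\models\gamma_{s_{i+1}}$. Hence $r_i$ and $\ell_{i+1}$ have the same image, and $r_i(c^{M_i})=\ell_{i+1}(c^{M_{i+1}})$ for every constant $c$. Form the fibre product
$$D=\{(a_0,\dots,a_{n-1})\in M_0\times\dots\times M_{n-1}\;:\;r_i(a_i)=\ell_{i+1}(a_{i+1})\text{ for all }i<n-1\}.$$
The entries of a tuple all have the same sort, which we take as the sort of the tuple. Each constant $c$ gives an element $(c^{M_0},\dots,c^{M_{n-1}})$ of $D$.

Each projection $\pi_i\colon D\to M_i$ is onto. Indeed, since adjacent images coincide, any $a_i$ can be extended to a tuple of $D$ one entry at a time, to the right and to the left.

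Let $N_i$ be the structure on $D$ with the constants just given, and with
$$N_i\models P(\bar d)\iff M_i\models P(\pi_i(\bar d))$$
for every predicate $P$ of $\Gamma\cup\Sigma\cup\Gamma'$. Then $\pi_i\colon N_i\to M_i$ is a cover. By Lemma 1, $N_i$ satisfies $\mathcal T$ and $\delta_{s_i,s_{i+1}}$.

The $\Gamma'$-part of $N_i$ is the primed $\Gamma$-part of $N_{i+1}$. For unary predicates this is the condition defining $D$, and for propositions both sides have the values given by $s_{i+1}$. So we can write $N_i=\rho_i\oplus\sigma_i\oplus\rho'_{i+1}$ for all $i<n$, and the conjuncts $\gamma_{s_i}$ and $\gamma'_{s_{i+1}}$ give $[\rho_i]=s_i$ for all $i\le n$.

The $\sigma_i$ share their domain and constants, and no predicate is rigid, so they form a $\mathcal T$-word. Finally, $D$ is at most countable, and it is finite if all the $M_i$ are. ∎

**Proof of Theorem 2.** Let $\rho_0,\dots,\rho_n$ be an accepting run of $\mathcal A$ on a $\mathcal T$-word, and put $s_i=[\rho_i]$. By (3), $s_0$ is initial and $s_n$ is final. Step $i$ is a model of $\mathcal T$ and $\delta_{s_i,s_{i+1}}$. So the steps form a word accepted by $\mathcal A^*$, and $s_0,\dots,s_n$ is a path in $G$. This proves Item 1 and the "only if" part of Item 3.

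Conversely, let $s_0$ be initial, let $s_n$ be final, and let $M_i$ be a model of $\mathcal T$ and $\delta_{s_i,s_{i+1}}$ for each $i<n$. Both a word accepted by $\mathcal A^*$ and a path in $G$ supply such data. If $n=0$, then $s_0$ itself is an accepting run on the empty word. Otherwise, apply Lemma 2. The resulting steps satisfy $\phi_T$ by Lemma 1, and the end states satisfy $\phi_0$ and $\phi_F$ by (3). So $\mathcal A$ accepts the resulting word, whose $i$-th letter covers the $\Sigma$-reduct of $M_i$. This proves Item 2 and the "if" part of Item 3.

Both directions preserve finiteness of domains. ∎

**Proof of Theorem 3.** Let $\phi\in\mathcal C$. By Theorem 1 and Item 3 of Theorem 2, it suffices to compute the graph $G$ of $\mathcal A(\phi)$. Initial and final vertices are found by evaluating $\phi_0$ and $\phi_F$ in finite structures. It remains to decide whether $\delta_{s,t}$ is $\mathcal T$-satisfiable.

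The sentence $\phi_T$ is a list of explicit definitions: of $q$, of $P_\theta$ for future $\theta$, and of $P'_\theta$ for past $\theta$. None of these symbols occurs in $\mathcal T$ or in the body of a definition. We may therefore substitute the definitions into $\gamma_s\land\gamma'_t$ and drop $\phi_T$. We may also drop the literal on $q'$, since $q'$ occurs nowhere else. Neither change affects $\mathcal T$-satisfiability, over arbitrary or over finite domains.

Each remaining atom of $\gamma_s\land\gamma'_t$ has now become an instance of $\widehat\phi$, of some $\widehat\theta$, or of $\widehat\beta\lor(\widehat\alpha\land\widehat\theta)$, where $\alpha$ and $\beta$ are the arguments of $\theta$. As $\phi$ is monodic, these are tests. The result is thus a query for $\phi$, which the given algorithm decides. ∎

## B Counterexamples

All signatures in this appendix have one sort and no constants.

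**Proof of Proposition 1.** In both automata, the only state predicate is a unary $P$, and $\phi_0=\phi_F=\top$.

*Item 1.* Let $\Sigma$ have one unary predicate $A$, and take
$$\phi_T:=\forall x\,\bigl((P(x)\leftrightarrow A(x))\land(P'(x)\leftrightarrow A(x))\bigr).$$
This automaton accepts exactly the words in which $A$ never changes. On the domain $\{0,1\}$, let $A^\sigma=\{0\}$ and $A^\tau=\{1\}$. Then $\langle\sigma,\sigma\rangle$ is accepted and $\langle\sigma,\tau\rangle$ is not.

Suppose a finite-control automaton accepts $\langle\sigma,\sigma\rangle$, or an expansion of it by non-rigid symbols. Exchange $0$ and $1$ in the second letter. The states contain only propositions, so the second step is replaced by an isomorphic one, and the same run still accepts. The new word has reduct $\langle\sigma,\tau\rangle$.

*Item 2.* We adapt Example 2 of GGG. Let $A$ and $B$ be unary, let $R$ be binary, and take
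$$\phi_T:=\forall x\,(A(x)\to P(x))\land\forall x\forall y\,(P(x)\land R(x,y)\to P(y))\land\forall x\,(B(x)\to\neg P(x)).$$
A one-letter word is accepted iff its letter has no $R$-path, of any length $k\ge0$, from $A$ to $B$. For each $k$, the absence of such a path is expressed by an equality-free sentence $\nu_k$. By Lemma 1, the property is invariant under covers in both directions.

A finite-control automaton over $\Sigma$ satisfying Items 1 and 2 of Theorem 2 would therefore accept exactly the same one-letter words. Taking a disjunction over its pairs of control states gives a first-order sentence $\chi$ that defines this property. Then $\{\neg\chi\}\cup\{\nu_k:k\ge0\}$ is finitely satisfiable, by a long finite path. By compactness it has a countable model, which is a contradiction. ∎

**Example 1 (The encoding of GGG does not preserve emptiness).** Take
$$\phi_0:=\exists x\,P(x)\land\exists x\,\neg P(x),\qquad\phi_F:=\forall x\,P(x),$$
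$$\phi_T:=\forall x\,(P(x)\leftrightarrow A(x))\land\forall x\,(P(x)\leftrightarrow\neg A(x)).$$
Both $\phi_T$ and $\phi_0\land\phi_F$ are contradictory, so the language is empty. Encoding 3 of GGG eliminates $P$ by placing a separate disjunction over the available types under each quantifier. From the initial abstract state, where both types are available, each conjunct of $\phi_T$ becomes equivalent to $\forall x\,(A(x)\lor\neg A(x))$. The resulting automaton accepts every one-letter word.

**Proof of Proposition 2.**

*Item 1.* Fix a two-counter machine for which halting from the counter values $(m,0)$ is undecidable (Minsky 1967). Use unary predicates $A,C_1,C_2$, and one proposition for each instruction label. Let $\mathcal T$ say that $A$ has exactly one element. Counter $k$ is represented by $|C_k|$, and its zero test is $\neg\exists x\,C_k(x)$.

At any position but the last, the following sentences respectively increment, decrement, and preserve counter $k$:
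$$\forall x\,\bigl(\neg(A(x)\land C_k(x))\land(\mathsf XC_k(x)\leftrightarrow C_k(x)\lor A(x))\bigr),$$
$$\forall x\,\bigl(\neg(A(x)\land \mathsf XC_k(x))\land(C_k(x)\leftrightarrow\mathsf XC_k(x)\lor A(x))\bigr),$$
$$\forall x\,(\mathsf XC_k(x)\leftrightarrow C_k(x)).$$
From these we build an equality-free monodic sentence $\phi_m$ stating that:

- both counters start at zero;
- the first $m$ steps increment counter 1 and preserve counter 2;
- position $m$ exists and carries the start label;
- from then on, each position carries exactly one label, and each position but the last executes its instruction;
- the last position carries the halting label.

Any model of $\phi_m$ describes a halting computation. Conversely, a halting computation gives a model on $\mathbb N$, by letting $A$ mark the element to be added or removed. So $\mathcal T$-satisfiability of $\phi_m$ is undecidable. Yet $\mathcal T$ and all the queries belong to monadic first-order logic with equality, which is decidable (Börger, Grädel, and Gurevich 1997).

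*Item 2.* Keep $\phi_m$ and add a rigid binary predicate $E$. Let $\mathcal T$ now say, without equality, that $E$ is an equivalence relation, that $C_1$ and $C_2$ are unions of $E$-classes, and that $A$ is a single class. The same reduction applies, with the counters counting $E$-classes.

Queries do not mention $E$. A query is $\mathcal T$-satisfiable iff it has a model in which $A$ is non-empty and all elements of $A$ agree on $C_1$ and $C_2$. Indeed, in such a model we can define $E$ as agreement on $A,C_1,C_2$. This is again a decidable monadic question.

*Item 3.* Let $\Sigma$ have a binary predicate $R$ and a unary predicate $A$, and let $U$ be the countable random $\Sigma$-structure. Its theory is decidable, and every countable $\Sigma$-structure embeds in it (Gaifman 1964). Let $\mathcal T$ be the equality-free part of this theory. An equality-free $\Sigma$-sentence is $\mathcal T$-satisfiable iff it holds in $U$, which is decidable.

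Given an equality-free $\{R\}$-sentence $\chi$, let $\phi_\chi$ be the conjunction of $\exists x\,\mathsf XA(x)$ with the relativisation of $\chi$ to $\mathsf XA(x)$. This sentence is monodic. If it is $\mathcal T$-satisfiable, then $\chi$ is satisfiable.

Conversely, if $\chi$ is satisfiable, it has a countably infinite model by Lemma 1. Embed this model in $U$ with image $I\subseteq A^U$. Both $I$ and $A^U$ are infinite and co-infinite. Hence there is an isomorphic copy $U_1$ of $U$, on the same domain, with $A^{U_1}=I$. The word $\langle U,U_1\rangle$ satisfies $\phi_\chi$.

Satisfiability of equality-free sentences with one binary predicate is undecidable (Börger, Grädel, and Gurevich 1997), so $\mathcal T$-satisfiability of the sentences $\phi_\chi$ is undecidable too. ∎
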